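# One Identity Behind the Equivalence of Generative Adversarial Networks and Guided Cost Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Finn, Christiano, Abbeel and Levine showed that a generative adversarial network (GAN) whose discriminator is given the generator's density is equivalent to guided cost learning, a sample-based method for maximum entropy inverse reinforcement learning (IRL). Existing proofs compute derivatives of the two objectives and match the resulting formulas. We give a proof in which no derivative of either objective is computed. Up to a constant, the two objectives differ by two terms built from the function $x-\log x$. The claims about the partition function and the gradient both follow because this function is smallest at $x=1$. The same identity shows that a finite step that improves the IRL objective improves the discriminator by at least as much.

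## 1 Introduction

A GAN trains a generator against a classifier [6]. Guided cost learning trains a policy against a learned cost, and estimates the partition function of that cost by importance sampling [3]. Finn et al. [2] proved that the two procedures agree when the classifier is built from the cost and the generator's density. Their theorem has three parts: the classifier's best normalizer is the importance sampling estimate, its gradient at that normalizer is the IRL gradient, and the generator's loss is the policy's loss up to a constant.

The third part is immediate. For the first two, the original proof differentiates the classifier's loss in the normalizer, differentiates it in the cost parameters, and differentiates the IRL objective. It then substitutes the first result into the third to recover the second.

We replace these calculations with one identity between the losses themselves. Varying the normalizer in this identity gives the first part, and varying the cost gives the second. Beyond algebra, the proof uses only the inequality $\log x\le x-1$ and the vanishing of a derivative at an interior minimum. The identity combines two familiar uses of that inequality, the Poisson transform [1] and the supporting-line bound of MM algorithms [9], which we discuss in Section 5.

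## 2 Background

We follow the definitions of [2]. Throughout, $p$ is the distribution of the demonstrated trajectories $\tau$, and $q$ denotes both the generator's distribution and its density. Their equal mixture is $\mu=\frac12p+\frac12q$, so that $\mathbb E_p+\mathbb E_q=2\,\mathbb E_\mu$. We omit the argument $\tau$ inside expectations.

### 2.1 Generative Adversarial Networks

A discriminator assigns to each $\tau$ a probability $D(\tau)$ of having come from $p$. The two players minimize

$$
\mathcal L_{\rm disc}=\mathbb E_p[-\log D]+\mathbb E_q[-\log(1-D)],
\qquad
\mathcal L_{\rm gen}=\mathbb E_q\Big[\log\frac{1-D}{D}\Big].
$$

### 2.2 Inverse Reinforcement Learning

Maximum entropy IRL [13] fits a density proportional to $e^{-c_\theta}$ by maximum likelihood. Here $c_\theta$ is a real-valued cost, and $\theta$ ranges over an open subset of $\mathbb R^d$. Guided cost learning replaces the partition function in the negative log-likelihood by an importance sampling estimate:

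$$
\mathcal L_{\rm cost}(\theta)=\mathbb E_p[c_\theta]+\log\widehat Z(\theta),
\qquad
\widehat Z(\theta)=\mathbb E_\mu\Big[\frac{e^{-c_\theta}}{w}\Big].
$$

The function $w=\frac12\widetilde p+\frac12q$ stands in for the density of $\mu$, where $\widetilde p$ is an estimate of the density of $p$. As in [2, Section 3.2.2], $w$ is held fixed when $\theta$ varies. The policy minimizes its expected cost minus its entropy:

$$
\mathcal L_{\rm sampler}(q)=\mathbb E_q[c_\theta+\log q].
$$

## 3 GANs and IRL

### 3.1 A discriminator built from the cost

The discriminator of [2] has parameters $\theta$ and $Z>0$. With $\widetilde\mu_{\theta,Z}=\frac1{2Z}e^{-c_\theta}+\frac12q$, it is given by

$$
D=\frac{e^{-c_\theta}/Z}{2\widetilde\mu_{\theta,Z}},
\qquad
1-D=\frac{q}{2\widetilde\mu_{\theta,Z}}. \tag{1}
$$

We write $\mathcal L_{\rm disc}(\theta,Z)$ for its loss.

### 3.2 Equivalence with guided cost learning

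Let $(\theta_0,Z_0)$ be the current parameters. Guided cost learning is run with the current model as $\widetilde p$, so that

$$
w=\widetilde\mu_{\theta_0,Z_0}.
$$

We need only regularity that is implicit in [2]. The quantities $\mathbb E_p[c_\theta]$, $\widehat Z(\theta)$ and $\mathcal L_{\rm disc}(\theta,Z)$ are assumed finite for $\theta$ near $\theta_0$. For part 2 below, they are also assumed differentiable in $\theta$ at $\theta_0$, with $Z=Z_0$.

**Theorem** (Finn et al. [2]). *Suppose that $Z_0$ minimizes $\mathcal L_{\rm disc}(\theta_0,\cdot)$. Then:*

1. *The normalizer is the importance sampling estimate: $Z_0=\widehat Z(\theta_0)$.*
2. *The gradients agree: $\partial_\theta\mathcal L_{\rm disc}(\theta_0,Z_0)=\partial_\theta\mathcal L_{\rm cost}(\theta_0)$.*

*Moreover, for all $\theta$, $Z$ and $q$ for which the sampler's loss is defined:*

3. *The generator and sampler have the same objective: $\mathcal L_{\rm gen}(q)=\log Z+\mathcal L_{\rm sampler}(q)$.*

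#### 3.2.1 One identity relates the two losses

Define the positive ratios

$$
r(\tau)=\frac{\widetilde\mu_{\theta,Z}(\tau)}{w(\tau)},
\qquad
s=\frac{\widehat Z(\theta)}{Z},
$$

and write "const" for finite quantities independent of $(\theta,Z)$. Both denominators in (1) equal $2wr$, and $\mathbb E_p[c_\theta]+\log Z=\mathcal L_{\rm cost}(\theta)-\log s$. Hence¹

$$
\mathcal L_{\rm disc}(\theta,Z)-2\,\mathbb E_\mu[\log r]=\mathcal L_{\rm cost}(\theta)-\log s+\text{const}.
$$

The definition of $\widetilde\mu_{\theta,Z}$ gives

$$
2\,\mathbb E_\mu[r]=s+\text{const}.
$$

Adding the two equations and writing $\phi(x)=x-\log x$, we obtain

$$
\boxed{\;\mathcal L_{\rm disc}(\theta,Z)+2\,\mathbb E_\mu[\phi(r)]=\mathcal L_{\rm cost}(\theta)+\phi(s)+\text{const}.\;} \tag{2}
$$

The function $\phi$ has its unique minimum at $1$. Since $r\equiv1$ at $(\theta_0,Z_0)$, that point minimizes $\mathbb E_\mu[\phi(r)]$.

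#### 3.2.2 Varying $Z$ identifies the normalizer

Set $\theta=\theta_0$ in (2). Both terms on the left are minimized at $Z_0$, so $\phi(s)$ is too. As $Z$ varies, $s$ takes every positive value. Therefore $s=1$ at $Z_0$, which is part 1.

#### 3.2.3 Varying $\theta$ identifies the gradient

Set $Z=Z_0$ in (2). At $\theta_0$ we now have $r\equiv1$ and $s=1$, so both $\phi$ terms are at their minima and have zero gradient. (The term $\mathbb E_\mu[\phi(r)]$ is differentiable there because every other term of (2) is.) The two losses therefore have the same gradient, which is part 2.

### 3.3 The generator's loss is the sampler's loss

This step is the same as in [2]. By (1), $\log\frac{1-D}{D}=\log Z+c_\theta+\log q$ wherever $q>0$. Taking the expectation under $q$ gives part 3. $\qquad\blacksquare$

> ¹ The constant in this equation is $\mathcal L_{\rm disc}(\theta_0,Z_0)-\mathbb E_p[c_{\theta_0}]-\log Z_0$. Indeed, moving from $(\theta_0,Z_0)$ to $(\theta,Z)$ adds $c_\theta-c_{\theta_0}+\log(Z/Z_0)+\log r$ to $-\log D$, and adds $\log r$ to $-\log(1-D)$ wherever $q>0$. This also shows that $\log r$ is integrable under both $p$ and $q$. The constant in the next equation is $\mathbb E_\mu[q/w]\in[0,2]$.

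### 3.4 Discussion

Each extra term in (2) accounts for one difference between the algorithms. The discriminator updates its mixture density as the parameters move, while guided cost learning freezes it; this gives $\phi(r)$. Guided cost learning updates its normalizer as the cost moves, while the discriminator treats it as a separate parameter; this gives $\phi(s)$. At an optimal normalizer both terms are minimal, so neither affects the gradient.

The proof needs no formula for either gradient and never exchanges a derivative with an expectation. It also applies unchanged when $\mathbb E_p$ and $\mathbb E_q$ are sample averages.

Because (2) is exact, it covers finite steps as well. Let $Z_0$ be as in the theorem, and take any $\theta$ at which the losses are finite. We have $s=1$ at both $(\theta,\widehat Z(\theta))$ and $(\theta_0,Z_0)$. Subtracting these two instances of (2) and using $\phi(r)\ge\phi(1)$ gives

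$$
\mathcal L_{\rm disc}\big(\theta,\widehat Z(\theta)\big)-\mathcal L_{\rm disc}(\theta_0,Z_0)
\;\le\;
\mathcal L_{\rm cost}(\theta)-\mathcal L_{\rm cost}(\theta_0). \tag{3}
$$

Thus, for a fixed generator, a cost update that lowers the IRL objective lowers the discriminator's loss by at least as much, once $Z$ is reset to the new estimate.

## 4 GANs and energy-based models

The argument does not use the fact that $\tau$ is a trajectory. Replacing $\tau$ by a data point and $c_\theta$ by an energy $E_\theta$ gives the corresponding equivalence for energy-based models [2, Section 4]. The discriminator's logit is then $-E_\theta-\log q-\log Z$.

In both settings the theorem concerns the importance-sampled objective, as does the derivation in [2]. This objective equals the exact negative log-likelihood when $w$ is the true density of $\mu$, but can differ from it otherwise.

For example, on two points take $p=(1,0)$, $q=(\frac12,\frac12)$, $e^{-c_\theta}=(e^\theta,1)$ and $\theta_0=\log6$. Then $Z_0=\widehat Z(\theta_0)=8$, while the true partition function is $7$. The common gradient in part 2 is $-\frac1{10}$, while that of the exact negative log-likelihood is $-\frac17$. So $\widehat Z$ cannot be replaced by the true partition function in the theorem.

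## 5 Related Work

The theorem is due to Finn et al. [2]. Fu et al. [4, Appendix A] adapt their method to discriminators on state-action pairs, and Gleave and Toyer [5, Theorem 4.3] give a gradient calculation for that setting. Wu et al. [12, Appendix A.4] recently rederived the equivalence, again by matching gradients.

For a fixed generator, the discriminator's loss is the noise-contrastive estimation objective of Gutmann and Hyvärinen [8]. Estimating normalizers by logistic regression goes back at least to Geyer [7]. Part 1 is a form of the bridge sampling fixed-point equation, which Martino's review [10, Section 5.1] derives by differentiating in $Z$. Dai and Du [14, Section 2.6] describe the noise-contrastive gradient as a likelihood gradient with negative samples from the reweighted mixture of data and noise, and note that it is not exact in general.

That description gives the most compact earlier route we know. One differentiates the logistic loss through its logit, uses the bias derivative to show that the reweighted mixture has mass one, and compares the result with the derivative of $\log\widehat Z$. This streamlines the calculations of [2], but still requires both gradient formulas. Equation (2) requires neither.

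Each side of (2) has a precedent. Up to sign and a constant, the right side is the Poisson transform of Barthelmé and Chopin [1], applied to an importance-sampled likelihood as in Riou-Durand and Chopin [11]. In [1], the transform is connected to the logistic loss in the limit of infinitely many noise samples. The left side is the upper bound obtained by replacing the logarithm of a denominator by its tangent line, the device Hunter [9] uses for Bradley–Terry models. That a touching bound shares its gradient with the function it bounds is also standard in the MM literature.

Our contribution is to observe that these two constructions give the same function when the weights are those of guided cost learning, and to deduce the theorem from this. We are not aware of an earlier proof along these lines.

## 6 Discussion

The equivalence between GANs and guided cost learning follows from a single relation between the values of their losses. The statements about the normalizer and the gradient are that relation read in its two variables, and the same relation gives the finite-step bound (3). Like the original theorem, these results compare individual updates and make no claim about the convergence of alternating training.
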